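# On the Smoothness of Convex Extensions of the Constraints Generated by Immobile Points in Convex SIP

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider convex problems of Semi-Infinite Programming (SIP) on an interval, with finitely many immobile points, all interior and of finite order. Such a problem reduces to a finite nonlinear problem whose inequality constraints are convex on the set $H$ defined by its equality constraints, but in general not outside it. We ask whether they are restrictions of smooth convex functions on the whole space. Let $q$ be the order of an immobile point and let $r\ge2$ be an integer. We prove that the corresponding constraint has a convex $C^r$ extension from every compact convex subset of $H$ if the constraint function of the SIP problem has $r(q+3)/2$ continuous derivatives. One derivative less is not enough, already in $\mathbb R^4$. For $r\ge4$, the same threshold, with $q$ the largest order, is exact for a division theorem that replaces the whole constraint family, on a compact part of $H$, by a convex $C^r$ family with a Slater point. For $C^\infty$ data and compact $H$, we determine which sets $H$ and which inequality constraints on them occur. Compactness cannot be omitted.

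**Key words:** Semi-Infinite Programming (SIP), immobility order, the Slater condition, convex extension, division of smooth functions, loss of smoothness

## 1 Introduction

In [7, 8], Kostyukova, Tchemisova and Yermalinskaya studied convex SIP problems with constraints $f(x,t)\le0$, $t\in T\subset\mathbb R$, that violate the Slater condition. They reduced the test of optimality to a finite problem $NLP(I_*)$. An immobile point of order $q$ contributes to this problem the equalities $\partial_t^sf=0$, $s\le q$, and the inequality $g:=\partial_t^{q+1}f\le0$. Differentiation in $t$ destroys convexity in $x$. Nevertheless, it is proved in [8] that $g$ is convex on the feasible set, and that for analytic $f$ the equalities can be replaced by linear ones.

If $f$ is only smooth, the equalities define a closed convex set $H$ that need not be affine, and a new question appears. *Is $g$, considered on $H$, the restriction of a smooth convex function on $\mathbb R^n$?* A positive answer turns $NLP(I_*)$ into an ordinary smooth convex program in which the original inequalities remain strictly feasible on $H$. Convexity on $H$ does not suffice for this. The polynomial $x^2-x^3$ is convex on $[0,1/3]$ and has no convex $C^3$ extension [2].

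We show that the immobility order governs the answer. Let Assumption 2.1 below hold and let $f\in C^m$, $q+3\le m<\infty$. Then $g$ has, from every compact convex subset of $H$, a convex extension of class $C^r$ with
$$r=\left\lfloor \frac{2m}{q+3}\right\rfloor ,$$
and in general none of class $C^{r+1}$ (Theorems 4.1 and 5.1). Thus $g$ itself loses only $q+1$ derivatives, whereas its convex extension loses a fixed proportion of them: one half for $q=1$, two thirds for $q=3$. We also extend, with convexity preserved, the quotient of the whole family $f(\cdot,t)$ by the polynomial that records the immobile points (Theorem 4.2). The loss is the same when $r\ge4$, and there is no loss for $C^\infty$ data.

Regularization of a convex program relative to an auxiliary convex set goes back to Borwein and Wolkowicz [3]. Problems whose data are convex only on the feasible set were recently studied in [4]. Smooth convex extensions under positivity of the Hessian were obtained by Ghomi [5] and Yan [12]; for the $C^1$ theory see [10]. The closest work is that of Azagra and Mudarra [2]. For a compact convex set, they introduced a necessary condition $(CW^k)$ on the Taylor polynomials of the Hessian. They proved that these conditions together characterize convex $C^\infty$ extendability. They also proved that $(CW^k)$, $k\ge n+3$, gives an extension of class $C^{k-n-1}$, which improves to $C^{k-1}$ for finite intersections of ovaloids. Our threshold does not depend on $n$ or on the shape of the set. To reach it, we glue together the convex functions $f(\cdot,t)$ themselves, with $t$ chosen according to the distance from the set. The tools are Lieberman's regularized distance [9] and gluing by smooth maxima, as in [1].

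Section 2 recalls the problem $NLP(I_*)$ and establishes the convexity of $H$. Section 3 contains the gluing lemma. In section 4 we prove the extension and division theorems and describe the constraints that arise from $C^\infty$ data. Section 5 shows that the assumptions are sharp, and section 6 lists what remains open.

## 2 The nonlinear problem and its equality constraints

### 2.1 Convex SIP problem and immobile points

We study the problem
$$c(x)\longrightarrow\min,\qquad \text{s.t. } f(x,t)\le0,\quad t\in T=[t_*,t^*], \tag{2.1}$$
where $x\in\mathbb R^n$, the function $c$ is convex, and $f\in C^m(\mathbb R^n\times T)$, $m\le\infty$, is convex in $x$. Its feasible set is $X$. We write $f^{(s)}=\partial^sf/\partial t^s$. The symbol $D^i$ denotes the derivative of order $i$ in $x$, and $|\cdot|$ is the Euclidean or the operator norm. Constants denoted by $C$, $C_i$ may change from line to line.

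**Definition 2.1** ([8]) *The immobility order of $t\in T$ is the integer $q(t)\ge-1$ such that $f^{(s)}(\cdot,t)$ vanishes identically on $X$ for $0\le s\le q(t)$, while $f^{(q(t)+1)}(\cdot,t)$ does not. The point $t$ is immobile if $q(t)>-1$.*

**Assumption 2.1** *The orders exist and $q(t)+1\le m$. The set $T^*=\{t_1,\dots,t_p\}$ of immobile points is finite, nonempty and contained in the interior of $T$. There is $\tilde x\in X$ with $f^{(q(t)+1)}(\tilde x,t)<0$ for all $t\in T$.*

This is the setting of [8] in the absence of the Slater condition; see Assumptions 2.1, 2.2 and formula (3.22) there. We keep it throughout. Since $f(\tilde x,\cdot)\le0$, the numbers $q_j=q(t_j)$ are odd. Put
$$H=\{x\in\mathbb R^n:\ f^{(s)}(x,t_j)=0,\ 0\le s\le q_j,\ j=1,\dots,p\},\qquad g_j(x)=f^{(q_j+1)}(x,t_j).$$
Clearly $X\subset H$. For finitely many further points $t_j\in T\setminus T^*$, $j\in I_*$, the problem $NLP(I_*)$ is
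$$c(x)\longrightarrow\min,\qquad \text{s.t. } x\in H,\quad g_j(x)\le0,\ j=1,\dots,p,\quad f(x,t_j)\le0,\ j\in I_*. \tag{2.2}$$
Its feasible set is denoted by $Y$. By the Implicit Optimality Criterion [7, 8], a point $x^0\in X$ solves (2.1) exactly when it solves (2.2) for a suitable finite set of points active at $x^0$.

### 2.2 Convexity of the set $H$

Introduce the nonnegative polynomial
$$\omega(t)=\prod_{j=1}^p(t-t_j)^{q_j+1}.$$
By Taylor's formula, $x\in H$ if and only if $f(x,\cdot)/\omega$ is bounded on $T\setminus T^*$. In this case
$$\lim_{t\to t_j}\frac{f(x,t)}{\omega(t)}=\frac{g_j(x)}{\omega_j},\qquad \omega_j:=\omega^{(q_j+1)}(t_j)>0. \tag{2.3}$$
In particular, $f(\tilde x,\cdot)\le-c_0\omega$ for some $c_0>0$.

Theorem 3.1 of [8] gives convexity of the set $\{x\in H: g_j(x)\le0,\ j=1,\dots,p\}$ and of the functions $g_j$ on it. We need the same statement without the inequalities.

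**Proposition 2.1** *The set $H$ is closed and convex, and the functions $g_j$ are convex on $H$.*

**Proof.** Closedness is clear. Let $z$ be a convex combination of two points of $H$. Then $f(z,\cdot)\le C\omega$. For $z_\alpha=(1-\alpha)\tilde x+\alpha z$ with small $\alpha>0$ we have
$$f(z_\alpha,\cdot)\le(\alpha C-(1-\alpha)c_0)\,\omega\le0.$$
Hence $z_\alpha\in X\subset H$, and
$$\alpha f(z,\cdot)\ge f(z_\alpha,\cdot)-(1-\alpha)f(\tilde x,\cdot)\ge f(z_\alpha,\cdot)\ge-C\omega .$$
So $f(z,\cdot)/\omega$ is bounded, that is, $z\in H$. By (2.3), $g_j$ is on $H$ a pointwise limit of convex functions. ■

**Remark 2.1** If $f$ is analytic, the functions that define $H$ vanish on its affine hull, so $H$ is affine. Composition with the orthogonal projection onto $H$ then extends $g_j$. The extension problem is therefore nontrivial only for nonanalytic data.

## 3 Gluing of convex functions near a compact convex set

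In this section $K\subset\mathbb R^n$ is any nonempty compact convex set and $T$ is any compact interval. We write
$$d(x)=\operatorname{dist}(x,K),\qquad K_\delta=\{x:\ d(x)\le\delta\}.$$

### 3.1 Auxiliary constructions

The first construction is due to Lieberman [9]. We recall the proof.

**Lemma 3.1** *There is a convex function $\rho$ on $\mathbb R^n$, of class $C^\infty$ outside $K$, such that*
$$d\le\rho\le2d,\qquad |D^i\rho|\le C_i\rho^{1-i}\ \text{ outside }K,\quad i=1,2,\dots \tag{3.1}$$

**Proof.** Take an even $C^\infty$ probability density $\eta$ supported in the ball $|z|\le1/2$, and put $\Gamma(x,s)=\int d(x+sz)\eta(z)\,dz$. This function is jointly convex and $\frac12$-Lipschitz in $s$, and $d(x)\le\Gamma(x,s)\le d(x)+|s|/2$. Hence the equation $s=\Gamma(x,s)$ has a unique solution $\rho(x)$, and $d\le\rho\le2d$. The epigraph of $\rho$ is the convex set $\{\Gamma(x,s)\le s\}$.

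For $s>0$, the first derivatives of $\Gamma$ are convolutions of the bounded function $\nabla d$ with smooth kernels of scale $s$. So the derivatives of order $i\ge1$ are $O(s^{1-i})$. Since $1-\partial_s\Gamma\ge1/2$, the function $\rho$ is smooth outside $K$. Differentiating $\rho=\Gamma(x,\rho)$ repeatedly, we obtain the bounds by induction on $i$. ■

Fix a convex $\theta\in C^\infty(\mathbb R)$ with $\theta(v)=\max\{v,0\}$ for $|v|\ge1$. For $e>0$ define the smooth maximum
$$M_e(a,b)=b+e\,\theta\big((a-b)/e\big).$$
It is convex and nondecreasing in each argument. It equals $\max\{a,b\}$ when $|a-b|\ge e$, and $M_e(a+v,b+v)=M_e(a,b)+v$.

The next lemma is a version of [2, Proposition 1.5] with a parameter.

**Lemma 3.2** *Let $u\in C^r(\mathbb R^n\times T)$, $2\le r\le\infty$, be convex in $x$ on $K_\delta$ for some $\delta>0$. Then there is $\bar u\in C^r(\mathbb R^n\times T)$, convex in $x$ on $\mathbb R^n$, with $\bar u=u$ on $K_{\delta/4}\times T$.*

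**Proof.** Put $\ell=A(\rho-3\delta/4)$, where $A\delta/4\ge2+\max_{K_\delta\times T}|u|$. Let $\bar u=M_1(u,\ell)$ for $\rho\le\delta$, and $\bar u=\ell$ for $\rho>\delta$. Then $\bar u=\ell$ near $\{\rho=\delta\}$, and $\bar u=u$ near $\{\rho\le\delta/2\}\supset K_{\delta/4}$. Thus $\bar u$ is of class $C^r$ and locally convex in $x$, hence convex in $x$. ■

### 3.2 The gluing lemma

The following lemma allows us to restore convexity at each scale separately. The correcting functions need not be convex or related to one another.

**Lemma 3.3** *Let $u\in C^r(\mathbb R^n\times T)$, $2\le r\le\infty$. Suppose that for all small $\delta>0$ there are functions $E_\delta\in C^r(\mathbb R^n)$ such that*

1. *$u(\cdot,t)+E_\delta$ is convex on $K_\delta$ for every $t\in T$;*
2. *$\max_{K_\delta}|D^iE_\delta|=o(\delta^{l-i})$ as $\delta\to0$, for all integers $0\le i\le l\le r$.*

*Then there is $\bar u\in C^r(\mathbb R^n\times T)$, convex in $x$ on $\mathbb R^n$, with $\bar u=u$ on $K\times T$.*

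**Proof.** Put $\delta_k=2^{-k}$ and $E^k=E_{2\delta_k}$. We first choose $k_0$ and numbers $e_k>0$, $k\ge k_0$, such that for all integers $0\le i\le r$
$$e_{k+1}\le e_k/4,\qquad e_k=o(\delta_k^i),\qquad |E^k|\le e_k,\quad |D^iE^k|\le C_ie_k\delta_k^{-i}\ \text{ on }K_{2\delta_k}. \tag{3.2}$$
For finite $r$, take $e_k=\varepsilon_k\delta_k^r$ with
$$\varepsilon_k=\frac1k+\sup_{l\ge k}\ \max_{i\le r}\ \delta_l^{\,i-r}\max_{K_{2\delta_l}}|D^iE^l| .$$
For $r=\infty$, choose nondecreasing integers $N_k\ge2$ that tend to infinity so slowly that $|D^iE^k|\le\delta_k^{N_k}$ on $K_{2\delta_k}$ for $i\le N_k$. Then take $e_k=\delta_k^{N_k}$.

Define
$$V_k=E^k+16\sum_{l\ge k}e_l\Big(\frac{\rho}{\delta_l}-\frac34\Big)=E^k+A_k\rho-B_k.$$
Here $0<A_k\le32e_k/\delta_k$ and $0<B_k\le16e_k$. The function $u+V_k$ is convex in $x$ on $K_{2\delta_k}$.

The shell $S_k=\{\delta_{k+1}\le\rho\le\delta_k\}$ lies in $K_{\delta_k}=K_{2\delta_{k+1}}$. By (3.1) and (3.2),
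$$|D^iV_k|+|D^iV_{k+1}|\le C_ie_k\delta_k^{-i}\quad\text{on }S_k. \tag{3.3}$$
Since $V_k-V_{k+1}=E^k-E^{k+1}+16e_k(\rho/\delta_k-3/4)$, we also have
$$V_k-V_{k+1}\ge2e_k\ \text{ if }\rho=\delta_k,\qquad V_k-V_{k+1}\le-2e_k\ \text{ if }\rho=\delta_{k+1}. \tag{3.4}$$

On the open convex set $U=\{\rho<\delta_{k_0}\}$ put
$$\Phi=M_{e_k}(V_k,V_{k+1})\ \text{ on }S_k,\qquad \Phi=0\ \text{ on }K.$$
By (3.4), for $k>k_0$ the definitions on $S_{k-1}$ and on $S_k$ both give $\Phi=V_k$ near $\{\rho=\delta_k\}$. Hence $\Phi$ is well defined and of class $C^r$ on $U\setminus K$.

From (3.3) and the chain rule, $|D^i\Phi|\le C_ie_k\delta_k^{-i}$ on $S_k$. Consequently, as $d\to0$, we have $D^i\Phi=o(1)$ for $i\le r$ and $D^i\Phi=o(d)$ for $i<r$. By induction on $i$, it follows that $\Phi\in C^r(U)$ and that its derivatives of order at most $r$ vanish on $K$.

It remains to check that $\nabla_{xx}(u+\Phi)\succeq0$ on $U$. For $\delta_{k+1}<\rho<\delta_k$ we have
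$$u+\Phi=M_{e_k}(u+V_k,\,u+V_{k+1}),$$
and the right-hand side is convex in $x$ on $K_{\delta_k}$. Near $\{\rho=\delta_k\}$ we have $u+\Phi=u+V_k$. At the points of $K$, conditions 1 and 2 give
$$\nabla_{xx}(u+\Phi)=\nabla_{xx}u=\lim_{\delta\to0}\nabla_{xx}(u+E_\delta)\succeq0 .$$
Thus $u+\Phi$ is convex in $x$ on $U$. Multiply $\Phi$ by a smooth function that has compact support in $U$ and equals $1$ near $K$, add the result to $u$, and apply Lemma 3.2. ■

## 4 Convex representations of the problem $NLP(I_*)$

### 4.1 Estimates near an immobile point

Let $K\subset H$ be nonempty, compact and convex. It is enough to construct extensions on the affine hull of $H$ and compose them with the orthogonal projection onto it. If $H$ is a single point, extensions independent of $x$ will do. So in the proofs of Theorems 4.1 and 4.2 we may assume that $H$ has interior points. By Proposition 2.1, it is then the closure of its interior.

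Fix an immobile point, translate it to $t=0$, and let $q$ be its order. On an interval $[-a,a]\subset T$ write
$$f(x,t)=\sum_{s=0}^q b_s(x)t^s+t^{q+1}R(x,t), \tag{4.1}$$
where
$$b_s(x)=\frac{f^{(s)}(x,0)}{s!},\qquad R(x,t)=\frac1{q!}\int_0^1(1-v)^qf^{(q+1)}(x,vt)\,dv .$$
Then $b_s\in C^{m-s}$, $R\in C^{m-q-1}$, and the constraint generated by our point is $g=(q+1)!\,R(\cdot,0)$.

Let $r\ge2$ and $m\ge r(q+3)/2$ be finite. Then $m-q-1\ge r$, so $R\in C^r$. The function $b_s$ vanishes on the interior of $H$, so all its derivatives of order at most $m-s$ vanish on $H$. Therefore
$$\varepsilon=\varepsilon(\delta):=\delta+\max_{s\le q}\max_{K_\delta}|D^{m-s}b_s|\longrightarrow0\quad\text{as }\delta\to0.$$
Taylor's formula at the nearest point of $K$ gives
$$|D^ib_s|\le\varepsilon\,\delta^{m-s-i}\quad\text{on }K_\delta,\qquad 0\le i\le m-s. \tag{4.2}$$

To the distance $\delta$ we assign the index
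$$\tau=\varepsilon^{1/(q+3)}\delta^{r/2}.$$
For small $\delta$ we have $0<\tau<a$ and
$$\tau\le\delta^{r/2}\le\delta,\qquad \tau^2=o(\delta^r),\qquad \varepsilon\delta^m\le\tau^{q+3}. \tag{4.3}$$
Together with (4.2), this yields
$$\tau^{s-q-1}|D^ib_s|\le\tau^2\delta^{-i}=o(\delta^{r-i})\quad\text{on }K_\delta,\qquad s\le q,\ i\le r. \tag{4.4}$$

### 4.2 Extension of the inequality constraints

**Theorem 4.1** *[Convex extension] Let Assumption 2.1 hold, let $j\in\{1,\dots,p\}$, and let $r\ge2$ be an integer. If*
$$m\ge\frac{r(q_j+3)}2,$$
*then for every nonempty compact convex set $K\subset H$ there is a convex function $G_j\in C^r(\mathbb R^n)$ with $G_j=g_j$ on $K$.*

**Proof.** We may take $m$ finite and use the notation of subsection 4.1. We apply Lemma 3.3 to $u=R(\cdot,0)$ and
$$E_\delta(x)=\frac{f(x,\tau)+f(x,-\tau)}{2\tau^{q+1}}-R(x,0).$$
Condition 1 holds because $f$ is convex in $x$. Since $q+1$ is even, (4.1) gives
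$$E_\delta=\sum_{s\le q,\ s\text{ even}}\tau^{s-q-1}b_s+\Delta,\qquad \Delta=\frac{R(\cdot,\tau)+R(\cdot,-\tau)}2-R(\cdot,0).$$
The sum satisfies condition 2 by (4.4). As $R\in C^r$, uniformly on $K_1$ we have
$$D^i\Delta=O(\tau^2)\ \text{ for } i\le r-2,\qquad D^{r-1}\Delta=O(\tau),\qquad D^r\Delta=o(1).$$
By (4.3), $\tau^2=o(\delta^r)$ and $\tau=o(\delta)$. So $\Delta$ satisfies condition 2 as well. Lemma 3.3, with the parameter fixed at any value, gives a convex $C^r$ extension of $R(\cdot,0)$ from $K$. Multiply it by $(q+1)!$. ■

### 4.3 Division that preserves convexity

We now extend the whole quotient $f/\omega$, smoothly in $x$ and $t$ together.

**Theorem 4.2** *[Convex division] Let Assumption 2.1 hold and put $\bar q=\max_jq_j$. Suppose that either $m=r=\infty$, or $r\ge2$ is an integer and*
$$m\ge\frac{r(\bar q+3)}2+\max\{4-r,0\}. \tag{4.5}$$
*Then for every nonempty compact convex set $K\subset H$ there is $F\in C^r(\mathbb R^n\times T)$, convex in $x$ on $\mathbb R^n$, such that*
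$$f(x,t)=\omega(t)F(x,t),\qquad x\in K,\ t\in T. \tag{4.6}$$
*Moreover, $g_j=\omega_jF(\cdot,t_j)$ on $K$. If $\tilde x\in K$, then $F(\tilde x,t)<0$ for all $t\in T$.*

**Proof.** First we work near one immobile point, in the notation of subsection 4.1. Our aim is to apply Lemma 3.3 to $u=R$ on $\mathbb R^n\times[-a,a]$.

Let $r$ be finite; we may take $m$ finite too. By (4.5), $m-q-1\ge4$, so $R\in C^4$. Fix $x\in K_\delta$ and a unit vector $v$, and put
$$\beta_s=v'\nabla_{xx}b_s(x)v,\qquad W(t)=v'\nabla_{xx}R(x,t)v.$$
The function $W$ and its first two derivatives are bounded uniformly in $x$, $v$ and $\delta\le1$. All constants below are independent of these quantities. Convexity of $f$ gives $\beta_0\ge0$ and
$$\sum_{s=0}^q\beta_st^s+t^{q+1}W(t)\ge0,\qquad |t|\le a. \tag{4.7}$$
By (4.2), (4.3) and (4.5), for $2\le s\le q$ we have
$$|\beta_s|\tau^s\le\varepsilon\delta^{m-2}(\tau/\delta)^2\le\varepsilon\delta^{m+r-4}\le\tau^{q+3}. \tag{4.8}$$

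We claim that
$$W(t)\ge-C_*N\quad\text{for }|t|\le a,\qquad\text{where } N=\tau^2+\tau^{-q-1}\beta_0. \tag{4.9}$$
The coefficient $\beta_1$ is not covered by (4.8). We shall estimate it from (4.7), as in Glaeser's inequality for nonnegative functions [6].

Let $\hat t$ minimize $W$ on $[-a,a]$. We may suppose that $W(\hat t)<0$. Put $\sigma=\max\{|\hat t|,\tau\}$. Then
$$W(t)\le W(\hat t)+C\sigma^2\le C\sigma^2\qquad\text{for }|t|\le\tau. \tag{4.10}$$
Indeed, if $\hat t$ is interior, the derivative of $W$ vanishes there and $|t-\hat t|\le2\sigma$. If $\hat t=\pm a$, then $\sigma=a$ and the boundedness of $W$ suffices.

Substitute $t=\pm\tau^2/\sigma$ in (4.7), with the sign for which $\beta_1t\le0$. Since $|t|\le\tau$, relations (4.8) and (4.10) give
$$|\beta_1|\frac{\tau^2}{\sigma}\le\beta_0+(q-1)\tau^{q+3}+C\tau^{q+3}\Big(\frac\tau\sigma\Big)^{q-1}\le C\tau^{q+1}N .$$
Hence $|\beta_1|\sigma^{-q}\le C(\tau/\sigma)^{q-1}N\le CN$. Now substitute $t=\pm\sigma$ in (4.7) and use $\sigma\ge\tau$ and (4.8):
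$$W(\pm\sigma)\ge-\beta_0\tau^{-q-1}-|\beta_1|\sigma^{-q}-(q-1)\tau^2\ge-CN.$$
If $|\hat t|\ge\tau$, this is (4.9). Otherwise $\sigma=\tau$, and (4.10) gives $W(\hat t)\ge W(\tau)-C\tau^2\ge-CN$. The claim is proved.

By (4.9), condition 1 of Lemma 3.3 holds with
$$E_\delta(x)=C_*\big(\tau^2|x|^2/2+\tau^{-q-1}b_0(x)\big).$$
Condition 2 follows from (4.3) and (4.4).

Let now $m=r=\infty$. Denote by $\nu(\delta)$ the least nonnegative number with $\nabla_{xx}R\succeq-\nu(\delta)I$ on $K_\delta\times[-a,a]$. We can use (4.9) with any integer $l\ge4$ in place of $r$. Then (4.3) and (4.4) give $N\le2\delta^{l-2}$. So $\nu(\delta)$ tends to zero faster than every power of $\delta$, and Lemma 3.3 applies with $E_\delta=\nu(\delta)|x|^2/2$.

In both cases we obtain disjoint closed intervals $T_j$ centred at $t_j$ and functions $R_j\in C^r(\mathbb R^n\times T_j)$, convex in $x$, such that $f=(t-t_j)^{q_j+1}R_j$ on $K\times T_j$. Choose smooth functions $\chi_j:T\to[0,1]$ supported in the interior of $T_j$ and equal to $1$ near $t_j$. Put
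$$F(x,t)=\sum_{j=1}^p\chi_j(t)\frac{(t-t_j)^{q_j+1}}{\omega(t)}R_j(x,t)+\frac{1-\sum_j\chi_j(t)}{\omega(t)}f(x,t).$$
The coefficients of $R_j$ and of $f$ extend to smooth nonnegative functions on $T$. Hence $F$ is of class $C^r$, is convex in $x$, and satisfies (4.6). The last two assertions follow from (2.3) and the inequality $f(\tilde x,\cdot)\le-c_0\omega$. ■

For a nonempty compact convex set $K$ define
$$\varphi_K(x)=\int_0^{\rho(x)}e^{-1/y}\,dy .$$
By Lemma 3.1, this is a nonnegative convex $C^\infty$ function whose zero set is $K$.

**Corollary 4.1** *Under the assumptions of Theorem 4.2, let $B$ be a closed ball containing $\tilde x$, and let $F$ correspond to $K=H\cap B$. Then*
$$X\cap B=\{x\in\mathbb R^n:\ \varphi_K(x)\le0,\ \ F(x,t)\le0,\ t\in T\},$$
$$Y\cap B=\{x\in\mathbb R^n:\ \varphi_K(x)\le0,\ \ F(x,t_j)\le0,\ j\in\{1,\dots,p\}\cup I_*\}.$$

**Proof.** All four sets lie in $K$. For $x\in K$, the number $F(x,t)$ is a positive multiple of $f(x,t)$ if $t\notin T^*$, and of $g_j(x)$ if $t=t_j\in T^*$. It remains to use the continuity of $F$ in $t$. ■

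So, within such a ball, the failure of the Slater condition is confined to one constraint that does not depend on $t$. The problem $NLP(I_*)$ becomes an ordinary discretization of the new SIP problem, and its Lagrange function is convex on $\mathbb R^n$ for all nonnegative multipliers.

### 4.4 The case of an infinitely differentiable constraint function

For $C^\infty$ data and compact $H$, the extension property is the only restriction on the constraints besides strict feasibility.

**Theorem 4.3** *Let $K\subset\mathbb R^n$ be nonempty, compact and convex. Let $t_1,\dots,t_p$ be distinct interior points of $T$, let $q_1,\dots,q_p$ be positive odd integers, and let $\bar g_1,\dots,\bar g_p$ be functions on $K$. The following statements are equivalent.*

1. *Some problem (2.1) with $f\in C^\infty$ satisfies Assumption 2.1 with exactly these immobile points and orders, and has $H=K$ and $g_j=\bar g_j$ on $K$.*
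2. *Each $\bar g_j$ is the restriction of a convex function $G_j\in C^\infty(\mathbb R^n)$, and all the $\bar g_j$ are negative at some point $\tilde x\in K$.*

**Proof.** Statement 1 implies statement 2 by Theorem 4.2. Conversely, let $L_1,\dots,L_p$ be the Lagrange basis polynomials for the nodes $t_j$, and put
$$f(x,t)=\varphi_K(x)+\omega(t)\sum_{j=1}^p\frac{L_j(t)^2}{\omega_j}G_j(x).$$
This function is smooth and convex in $x$. We have $f(\cdot,t_j)=\varphi_K$, $f^{(s)}(\cdot,t_j)=0$ for $1\le s\le q_j$, and $f^{(q_j+1)}(\cdot,t_j)=G_j$. In particular, $X\subset K$. Since the $L_j$ have no common zero, $f(\tilde x,t)<0$ for $t\notin\{t_1,\dots,t_p\}$. Hence $\tilde x\in X$, and statement 1 follows. ■

For instance, the function $x^2-x^3-1$ on $H=[0,1/3]$ is convex and negative, but no $C^\infty$ problem generates it.

**Remark 4.1** For a single function $g_j$ and $m=\infty$, the estimate of $\nu(\delta)$ in the proof of Theorem 4.2 verifies the conditions $(CW^k)$ of [2]. In that case the extension can also be obtained from [2, Theorem 1.3].

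## 5 Sharpness of the assumptions

### 5.1 The number of derivatives

Below the threshold of Theorem 4.1, it does not help even to replace $g$ by several other strictly feasible constraints.

**Theorem 5.1** *Let $r\ge2$ be an integer, let $q\ge1$ be odd, and put $\gamma=r(q+3)/2$. There is a problem (2.1) with $n=4$, $T=[-1,1]$ and $f\in C^{\gamma-1}$ that satisfies Assumption 2.1 and has the following properties.*

1. *Its only immobile point is $0$, of order $q$. The set $H$ is a polytope, $g=f^{(q+1)}(\cdot,0)$ coincides with a polynomial near $H$, and $X=\{x\in H: g(x)\le0\}$.*
2. *There is no finite family of convex functions $G_i\in C^r(\mathbb R^4)$, each negative somewhere, such that $X=\{x\in H: G_i(x)\le0\text{ for all }i\}$.*

*In particular, the conclusions of Theorems 4.1 and 4.2 fail for $K=H$.*

**Proof.** Write $x=(\xi,y,w)$ with $y=(y_1,y_2)$, and put
$$P(y)=y_1^{r-1}(2y_1-y_2),\qquad \psi(\xi,y)=|y|^2+\xi^2P(y),$$
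$$Q=\{(\xi,y):\ |\xi|\le a,\ |y_2|\le y_1\le a\},\qquad K=Q\times[-1,1].$$
Here $a>0$ is small; in particular, $|\psi|<1$ on $Q$. Let $d$ and $\rho$ correspond to $K$.

First we estimate the Hessian of $\psi$ on $K_a$. There $|\xi|\le2a$ and $|y|\le3a$, so $\xi^2|\nabla^2P|\le1$ for small $a$. The second derivative of $\psi$ in a direction $(\alpha,v)\in\mathbb R\times\mathbb R^2$ equals
$$2|v|^2+2P\alpha^2+4\xi\alpha\,v'\nabla P+\xi^2v'\nabla^2P\,v\ \ge\ \big(2P-4\xi^2|\nabla P|^2\big)\alpha^2 .$$
We have $|\nabla P|^2\le C|y|^{2r-2}\le C|y|^r$. If $|y_2|\le3y_1/2$, then $P\ge y_1^r/2\ge|y|^r/C$, and the right-hand side is nonnegative for small $a$. Outside this cone $|y|\le Cd(x)$, so the right-hand side is at least $-Cd^r\alpha^2$. Hence, for some $L>0$,
$$\nabla_{xx}\psi\succeq-L\rho^rI\quad\text{on }K_a. \tag{5.1}$$

Next put $\Lambda=8\max_{K_a}|x|^2$ and $\phi=\rho^\gamma(\Lambda+|x|^2)$. By (3.1), $D^i\phi=O(\rho^{\gamma-i})$ near $K$. So $\phi\in C^{\gamma-1}(\mathbb R^4)$, and its derivatives of order less than $\gamma$ vanish on $K$. Note that $\gamma\ge4$. For a unit vector $v\in\mathbb R^4$ and $x\in K_a\setminus K$, write $\rho_v=v'\nabla\rho$. Convexity of $\rho$ gives
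$$v'\nabla_{xx}\phi\,v\ge\gamma(\gamma-1)\Lambda\rho^{\gamma-2}\rho_v^2-4\gamma\rho^{\gamma-1}|\rho_v||x|+2\rho^\gamma .$$
The absolute value of the middle term is at most $\rho^\gamma+4\gamma^2|x|^2\rho^{\gamma-2}\rho_v^2$. By the choice of $\Lambda$,
$$\nabla_{xx}\phi\succeq\rho^\gamma I\quad\text{on }K_a. \tag{5.2}$$

Define
$$u(x,t)=L\phi(x)+t^{q+1}\big(\psi(\xi,y)-w\big)+\frac L2t^{q+3}\big(|x|^2-\Lambda\big).$$
By (5.1) and (5.2), on $K_a$ we have
$$\nabla_{xx}u\succeq L\big(\rho^\gamma-t^{q+1}\rho^r+t^{q+3}\big)I\succeq0 .$$
Indeed, $t^{q+1}\rho^r\le t^{q+3}$ if $\rho^r\le t^2$, and $t^{q+1}\rho^r\le\rho^\gamma$ otherwise. Let $f=\bar u\in C^{\gamma-1}$ be given by Lemma 3.2.

The convex function $f(\cdot,0)$ equals $L\phi$ near $K$. It therefore vanishes on $K$ and is positive outside $K$. For $x\in K$ we have $f=u$ and $|x|^2\le\Lambda$, so $X=\{x\in K:\psi\le w\}$. Assumption 2.1 holds with $\tilde x=(0,0,0,1)$, $T^*=\{0\}$ and $q(0)=q$. Moreover, $H=K$, and $g=(q+1)!\,(\psi-w)$ near $K$. This proves property 1.

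Suppose that a family $G_i$ as in property 2 exists. For $z=(\xi,y)$ put $U_i(z)=G_i(z,\psi(z))$. If $z\in Q$, the point $(z,\psi(z))$ lies in $X$, while the points just below it lie in $H\setminus X$. Hence at every $z\in Q$ at least one $U_i$ vanishes.

It follows that for each $\xi\in(-a,a)$ some $U_i$ has zero Taylor polynomial of order $r$ at $(\xi,0,0)$. Otherwise, choose a direction $e$ in the open cone $\{|y_2|<y_1\}\subset\mathbb R^3$ at which the lowest nonzero homogeneous part of each of these polynomials does not vanish. Then no $U_i$ vanishes at $(\xi,0,0)+se\in Q$ for small $s>0$, which is impossible.

Thus $(-a,a)$ is covered by finitely many relatively closed sets, and one of them contains an open interval $J$. So there is a member $G$ of the family such that $U=G(\cdot,\psi(\cdot))$ has zero Taylor polynomial of order $r$ at every point $(\xi,0,0)$, $\xi\in J$.

Fix $\xi_0\in J$ and put $x_0=(\xi_0,0,0,0)$. Since $\psi$ and $\nabla\psi$ vanish at $(\xi_0,0,0)$, we get $G(x_0)=0$ and $\nabla_zG(x_0)=0$. The convex function $G$ takes negative values, so $\partial_wG(x_0)\ne0$. The points just above $x_0$ are feasible, so $\partial_wG(x_0)<0$.

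By the implicit function theorem, near $x_0$ the convex set $\{G\le0\}$ is the epigraph of a convex function $\hat\psi(z)$. The mean value theorem gives $|\hat\psi-\psi|\le C|U|$. Hence $\hat\psi(\xi,y)=\psi(\xi,y)+o(|y|^r)$ for each $\xi$ near $\xi_0$. Fix a small $b>0$ and take $y=(s,3s)$, so that $P(y)=-s^r$. As $s\to+0$,
$$\hat\psi(\xi_0+b,y)+\hat\psi(\xi_0-b,y)-2\hat\psi(\xi_0,y)=-2b^2s^r+o(s^r)<0 .$$
This contradicts the convexity of $\hat\psi$ and proves property 2.

Finally, a convex $C^r$ extension of $g$ from $H$ would be a family with one member of the kind excluded by property 2. A function $F$ as in Theorem 4.2 would give such an extension, namely $(q+1)!\,F(\cdot,0)$. ■

### 5.2 Compactness

A smooth convex function on an unbounded closed convex set may have no finite convex extension [11]. Such functions do arise from immobile points.

**Example 5.1.** Take a convex $\alpha\in C^\infty(\mathbb R)$ that vanishes on $[0,\infty)$, is positive on $(-\infty,0)$, and has $\alpha''\ge1$ on $(-\infty,-1/2]$. Take a positive $w\in C^\infty(\mathbb R)$ that equals $1/(1+s)$ for $s\ge-1/2$ and is constant for $s\le-1$. The function $\kappa=w''-2(w')^2/w$ vanishes for $s\ge-1/2$, and $\kappa\ge-b$ on $\mathbb R$ for some $b>0$. Put
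$$f(x,t)=\alpha(x_2)+t^2\big(x_1^2w(x_2)-1\big)+b^2t^4|x|^6,\qquad x\in\mathbb R^2,\ t\in[-1,1].$$
Completing the square in $v_1$, we obtain
$$v'\nabla_{xx}f\,v\ge\big(\alpha''(x_2)+\kappa(x_2)x_1^2t^2+6b^2x_1^4t^4\big)v_2^2 .$$
This is clearly nonnegative for $x_2\ge-1/2$. For $x_2\le-1/2$ the bracket is at least $1-z+6z^2>0$, where $z=bx_1^2t^2$. So $f$ is of class $C^\infty$ and convex in $x$.

Assumption 2.1 holds with $\tilde x=0$, $T^*=\{0\}$ and $q(0)=1$. Here $H=\{x_2\ge0\}$, and $g=2x_1^2/(1+x_2)-2$ on $H$. A convex extension $G$ must lie above the tangent plane of $g$ at each point $(2k,1)$, $k\in\mathbb R$:
$$G(x)\ge4kx_1-2k^2(1+x_2)-2 .$$
At $x=(0,-2)$ the right-hand side equals $2k^2-2$, which is unbounded in $k$. Hence $g$ has no finite convex extension from the whole of $H$ to $\mathbb R^2$.

## 6 Conclusion

Under Assumption 2.1, the inequality constraints of $NLP(I_*)$ inherit more from the SIP problem than convexity on the feasible set. On compact convex parts of $H$ they are restrictions of convex $C^r$ functions, $r\ge2$, and the exact number of derivatives of $f$ that guarantees this at a point of order $q$ is $r(q+3)/2$. For $r\ge4$, the same number, taken for the largest order, is exact for the division of the whole constraint family.

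For $r=2$ and $r=3$, our sufficient condition for division exceeds the lower bound of Theorem 5.1 by two derivatives and by one, respectively. We do not know the exact thresholds for division in these two cases. Immobile endpoints and multidimensional index sets have not been treated here.
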